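# When Stable Blankets Lose to the Causal Parents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a prediction-intervention game, a leader deploys a predictor and a follower responds by intervening in a structural causal model. Kühne, Schur and Peters proved that the stable blanket serves the leader at least as well as the causal parents if the follower is adversarial or has a utility that is affine in the prediction. We determine how far this guarantee extends. For every utility of the response and the prediction, we compute the largest amount by which the stable blanket can lose. For each monotone, non-affine utility of the prediction, the parents can have Brier risk near $0$ while the stable blanket has risk near $1/4$, and the invariant sets between them can have arbitrary risks in this range. For each graph, we then identify all utilities under which the guarantee holds, assuming continuity in regression. The list contains a new family, tied to Hellinger transforms. Finally, for regression with a known utility whose slopes lie in $[1,L]$, we restore the guarantee by correcting the predictor. The correction keeps a fraction $4L/(L+1)^2$ of the stable blanket's advantage, and this fraction is optimal.

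## 1 Introduction

A leader who predicts a response $Y$ under strategic interventions may use its causal parents or a larger invariant set, the stable blanket [2]. The stable blanket is at least as accurate in every fixed environment. The follower, however, chooses the environment after seeing the predictor. Kühne, Schur and Peters [1, Thm. 3] show that the advantage survives this choice for two classes of follower objectives. They also give one objective for which the stable blanket loses, by $1/36$ in Brier risk [1, Ex. 9]. We ask which objectives permit such a reversal, how large it can be, and what it costs to prevent it.

**Example.** A lender predicts repayment $Y$ and approves a loan if the prediction exceeds $1/2$. The type of project, $X_0\in\{a,b,c\}$, gives repayment probabilities $0.9$, $0.6$ and $0$. An audit $X_1$ reveals $Y$ for type $a$ and is uninformative otherwise. Applicants maximize their chance of approval. They can choose type $a$, or a venture that is of type $b$ with probability $0.95$ and of type $c$ otherwise.

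If the lender uses only the parent $X_0$, the two approval rates are $1$ and $0.95$. Applicants choose $a$, and the Brier risk is $0.09$. If the lender uses the stable blanket $(X_0,X_1)$, the rates are $0.9$ and $0.95$. Applicants switch, and the risk rises to $0.228$.

**Related work.** That information can hurt in strategic settings is classical [3]. Its value is known to be monotone in zero-sum games [4] and in games of common interest [5, 6]. The adversarial and cooperative cases below are analogues of these results. In models of career concerns, a better informed evaluator can worsen an agent's incentives [7, 8], and more expressive model classes can lower a learner's equilibrium payoff [9]. Recent work studies causal features and feature selection under manipulation [10, 11], and the choice among stable subsets for worst-case risk [12]. We are not aware of a converse to [1, Thm. 3] or of a sharp bound on its failure.

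We use two standard tools: the description of information by distributions of posteriors [13], and Hellinger transforms of experiments [14]. The latter also underlie the characterization of Rényi divergences in [15].

**Contributions.** (i) We give an exact formula for the largest reversal (§3.1). (ii) We show that the leader's objective can be an arbitrary function of the invariant set, which yields an exponential lower bound for choosing a set by trial (§3.2). (iii) For each DAG, we characterize the utilities that exclude reversals (§4). (iv) We correct the stable-blanket predictor for nonlinear utilities and prove a matching lower bound (§5). All proofs are in Appendix A.

## 2 Games with general follower utilities

**The game.** We use the model of [1]. A game consists of a DAG $\mathcal G$ over $(X,Y,E)$ and a structural causal model whose assignments depend on at most the parents in $\mathcal G$. The node $E$ is a source and is not a parent of $Y$. Its children are the intervention targets, and its values $e\in\mathcal E$ are the environments. Edges added by the follower are included in $\mathcal G$. In each game, all variables take finitely many values.

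In classification, $\mathcal Y=\{0,1\}$ and predictions lie in $[0,1]$. In regression, responses and predictions are real. The loss $\ell$ is strictly consistent for the mean and normalized by $\ell(y,y)=0$. The follower has a Borel utility $u$. Put
$$R_e(f)=\mathbb E_e\,\ell(Y,f(X)),\qquad V_e(f)=\mathbb E_e\,u(Y,f(X))-c(e).$$
The cost $c$ is zero unless we say that costs are allowed. The leader's objective is
$$J(f)=\max_{e\in\mathcal E^*(f)}R_e(f),\qquad \mathcal E^*(f)=\operatorname*{argmax}_{e\in\mathcal E}V_e(f).$$

**Invariant sets.** A set $S$ of covariates is invariant if the conditional law $\Pi_S$ of $Y$ given $X_S$ does not depend on $e$. We then write $f_S=\mathbb E[Y\mid X_S]$. Call a child of $Y$ *stable* if it is neither a target nor a descendant of a child of $Y$ that is a target. The stable blanket $\mathrm{SB}$ consists of the parents $\mathrm{PA}$ of $Y$, the stable children, and their parents other than $Y$. Both sets are invariant, and by [1, Lem. 2],
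$$R_e(f_{\mathrm{SB}})\le R_e(f_{\mathrm{PA}})\quad\text{for all }e\in\mathcal E.\tag{1}$$

**Reduced loss and utility.** Let $\mathcal P$ be the set of finitely supported laws on $\mathcal Y$, and let $m_P$ be the mean of $P$. Define
$$H(P)=\mathbb E_P\,\ell(Y,m_P),\qquad U(P)=\mathbb E_P\,u(Y,m_P),$$
and assume that both are finite. For invariant $S$,
$$R_e(f_S)=\mathbb E_eH(\Pi_S),\qquad V_e(f_S)=\mathbb E_eU(\Pi_S)-c(e).\tag{2}$$
The function $H$ is concave, vanishes at point masses and is positive elsewhere. In classification we identify $P$ with $p=P(1)$, and $H$ is strictly concave.

If $u(y,q)=w(q)$, then $U(P)=w(m_P)$, which is affine exactly when $w$ is. The two cases of [1, Thm. 3] are $u=\ell$ without costs and affine $w$ with costs.

**Notation.** A *mixture* is a finitely supported probability measure $\mu$ on $\mathcal P$. We write $\mu H=\int H\,d\mu$, $\operatorname{osc}\phi=\sup\phi-\inf\phi$, and $[d]=\{1,\dots,d\}$.

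**Definition 1** (Safety and largest reversal). The utility $u$ is *safe on* $\mathcal G$ if $J(f_{\mathrm{SB}})\le J(f_{\mathrm{PA}})$ in all games on $\mathcal G$. We write $\Delta(u)$ for the supremum of $J(f_{\mathrm{SB}})-J(f_{\mathrm{PA}})$ over all games on all DAGs.

## 3 How much the stable blanket can lose

### 3.1 The largest reversal

**Theorem 2** (Exact size). *If $U$ is affine, then $\Delta(u)=0$. Otherwise,*
$$\Delta(u)=\inf_{\lambda\in\mathbb R}\operatorname{osc}(H-\lambda U).\tag{3}$$
*If costs are allowed, the supremum is $0$ for affine $U$ and $\sup H$ for all other $U$. Two covariates and two environments suffice to approach these values.*

The right side of (3) is twice the uniform distance from $H$ to the span of $1$ and $U$. It need not become small as $U$ approaches an affine function. The two cases of [1, Thm. 3] therefore behave differently under perturbation.

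**Corollary 3.**

1. *If $|u-\ell|\le\eta$ everywhere, then $\Delta(u)\le2\eta$.*
2. *In classification, let $u(y,q)=w(q)$ with $w$ monotone and not affine. Then $\Delta(u)=\sup H$, which is $1/4$ for the Brier score and $\log2$ for the log loss.*
3. *In regression with squared loss, let $u(y,q)=w(q)$ with $w$ not affine. Then $\Delta(u)=\infty$.*

Part 2 covers approval thresholds and arbitrarily slight risk aversion. It also covers the utility $-q^2$ of [1, Ex. 9], whose largest reversal is thus $1/4$. By the statement on costs, the two cases of [1, Thm. 3] cannot be merged: an adversary who pays for interventions can cause the largest possible reversal.

### 3.2 The objective is arbitrary between the parents and the blanket

Let $\mathcal G_d$ have the edges $E\to X_0\to Y$ and $X_0\to X_k\leftarrow Y$ for $k\in[d]$. Here $\mathrm{PA}=\{0\}$ and $\mathrm{SB}=\{0\}\cup[d]$, and all sets between them are invariant. Since $\mathrm{SB}$ contains every covariate, $f_{\mathrm{SB}}$ is the Bayes predictor in every environment.

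**Theorem 4** (Arbitrary objectives). *Suppose that $U$ is not affine. Let $\mu^-,\mu^+$ be mixtures with $\mu^-U=\mu^+U$ and $\mu^-H\le\mu^+H$. For all $d\ge1$, $\varepsilon>0$ and $v\colon2^{[d]}\to[\mu^-H,\mu^+H]$, there is a game on $\mathcal G_d$ in which each $f_{\{0\}\cup S}$ has a unique best response and*
$$|J(f_{\{0\}\cup S})-v(S)|\le\varepsilon\quad\text{for all }S\subseteq[d].$$
*If costs are allowed, the condition $\mu^-U=\mu^+U$ can be dropped.*

For the Brier score and any monotone, non-affine $w$, the interval can be taken to be all of $[0,1/4]$. Trying one invariant set may then reveal nothing about the others.

**Corollary 5** (Choosing a set by trial). *Take the Brier score, a monotone, non-affine $w$, and $\varepsilon>0$. Suppose the leader knows $\mathcal G_d$, $w$ and all mechanisms except those of the target $X_0$. The leader adaptively deploys $n$ predictors of the form $f_{\{0\}\cup S}$, observes each induced distribution exactly, and selects one set. For every randomized procedure there is a game in which some set has $J\le\varepsilon$, but the selected set has $J\ge1/4-\varepsilon$ with probability at least $1-(n+1)2^{-d}$.*

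## 4 Safe utilities on a given graph

Theorem 2 takes a supremum over graphs. A leader who knows the graph may hope for a larger class of safe utilities.

**Definition 6** (Three types of graph). A DAG is *inert* if $E$ is not an ancestor of $Y$ or if $Y$ has no stable child. A non-inert DAG is *linked* if some ancestor of $Y$, possibly $E$, has a directed path to a stable child that avoids $Y$. The remaining DAGs are *separated*.

The graphs $\mathcal G_d$ are linked. The chain $E\to X_0\to Y\to X_1$ and the running example of [1, Fig. 1] are separated. For $s\in\mathbb R$, define
$$h_s(p)=p^s(1-p)^{1-s}\quad(0<p<1),\qquad h_s(0)=h_s(1)=0.$$

**Theorem 7** (All safe utilities). *In regression, assume that $u$ and $\ell$ are real-valued and continuous. On an inert DAG, every utility is safe. On any other DAG, $u$ is safe if and only if one of the following holds.*

- *(a) $U$ is affine.*
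- *(b) $U=a+\lambda H$ for some $a,\lambda\in\mathbb R$.*
- *(c) The task is classification, the DAG is separated, and $U=a+b\,h_s$ for some $a,b,s\in\mathbb R$.*
- *(d) The task is classification, the DAG is separated, $H$ is a positive multiple of $h_s$ for some $s\in(0,1)$, and $U-\lambda H$ is affine for some $\lambda>0$.*

Case (b) contains the adversarial and the cooperative follower. In case (c), passing from the parents to the stable blanket multiplies $\mathbb E_eh_s(f)$ by a Hellinger transform that does not depend on $e$. Unless the blanket reveals $Y$, the follower therefore ranks the environments as before. Case (d) concerns a special family of losses, with the boosting loss at $s=1/2$. It does not arise for the Brier score or the log loss.

The non-constant functions in (b)–(d) are not monotone functions of the prediction. Hence, on every non-inert DAG, a monotone utility of the prediction is safe only if it is affine.

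An ordinal version of Theorem 4 also holds on all these graphs.

**Proposition 8** (Arbitrary rankings). *Consider classification on a non-inert DAG. Suppose that (a) and (b) fail and that, for some constant $M$,*
$$|U(p)-(1-p)U(0)-pU(1)|\le Mp(1-p)\quad\text{for all }p.\tag{4}$$
*Fix any strict ordering of the sets $\mathrm{PA}\cup S$, where $S$ ranges over the sets of stable children. There is a game on this DAG in which all these sets are invariant and $J$ ranks them in the given order.*

Condition (4) holds for all Lipschitz $U$ and for thresholds in $(0,1)$.

## 5 An optimal correction of the stable blanket

A leader who knows the utility, but not the costs or the available interventions, can still benefit from the stable children. Consider regression with squared loss and $u(y,q)=w(q)$, where
$$1\le\frac{w(q)-w(q')}{q-q'}\le L\quad\text{for all }q\ne q'.\tag{5}$$
Define
$$g=w^{-1}\Big(w(f_{\mathrm{PA}})+\frac{2L}{L+1}\,(f_{\mathrm{SB}}-f_{\mathrm{PA}})\Big).$$

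**Theorem 9** (Optimal correction). *In every game,*
$$J(g)\le J(f_{\mathrm{PA}})\quad\text{for all costs }c,\tag{6}$$
*and, with $\rho=\big(\frac{L-1}{L+1}\big)^2$,*
$$R_e(g)-R_e(f_{\mathrm{SB}})\le\rho\,\big(R_e(f_{\mathrm{PA}})-R_e(f_{\mathrm{SB}})\big)\quad\text{for all }e.\tag{7}$$
*For each $L\ge1$ there are a function $w$ satisfying (5) and a game on $\mathcal G_1$ in which no predictor satisfies both (6) and (7) with a smaller $\rho$.*

The retained fraction of the advantage is $1-\rho=4L/(L+1)^2$, the constant of the Kantorovich inequality. For $L=1$ we have $g=f_{\mathrm{SB}}$, as in the affine case of [1, Thm. 3]. For $L$ near $1$, the correction gives up a fraction of order $(L-1)^2$. Without it, the reversal is unbounded for every non-affine $w$ by Corollary 3.

## 6 Discussion and future work

For followers who simply prefer higher predictions, the affine assumption of [1] is necessary on every graph where a reversal is possible at all. If their utility is known and satisfies (5), a correction restores the guarantee in regression.

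Our extremal games make the follower almost indifferent between environments, although the introductory example shows that large reversals also occur with clear preferences. The exact trade-off between the follower's margin and the size of the reversal remains open, as does the largest reversal on a fixed separated graph. We have also not treated objectives that are nonlinear in the distribution, such as quantiles of the prediction.

## A Proofs

A *channel* $W$ is a Markov kernel from $\mathcal Y$ to a finite set. We write $U_W(P)$ for the expectation of $U$ at the posterior of $Y$, when $Y\sim P$ and the output of $W$ is observed.

If $U$ is not affine, there are $P^*\in\mathcal P$ and a channel $W^*$ with
$$\gamma:=U_{W^*}(P^*)-U(P^*)\ne0.\tag{8}$$
Indeed, choose $P^*=(1-\alpha)P^0+\alpha P^1$ with $U(P^*)\ne(1-\alpha)U(P^0)+\alpha U(P^1)$. Let $W^*$ have binary output, with $W^*(1\mid y)=\alpha P^1(y)/P^*(y)$ on the support of $P^*$ and $W^*(1\mid y)=0$ elsewhere. Under $P^*$, its posteriors are $P^0$ and $P^1$, with probabilities $1-\alpha$ and $\alpha$.

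### A.1 Proof of Theorem 4

Choose $Q,Q'\in\mathcal P$ such that $U(Q')-U(Q)$ has the sign of $\gamma$. Let $t\in(0,1)$ solve
$$(1-t)\big(U(Q')-U(Q)\big)=t\gamma/2.$$

*Mechanisms.* The values of $X_0$ are pairs $(P,k)$, with $P$ in a finite subset of $\mathcal P$ and $k\in\{0,\dots,d\}$. Given $X_0=(P,k)$, draw $Y\sim P$. If $k\ge1$, draw $X_k\sim W^*(\cdot\mid Y)$. All other children of $Y$ equal $0$. Under $f_{\{0\}\cup S}$, the follower's expected utility given $X_0=(P,k)$ is $U_{W^*}(P)$ if $k\in S$, and $U(P)$ otherwise.

For $k\in[d]$, consider two laws of $X_0$:
$$\tau_k=t\,\delta_{(P^*,k)}+(1-t)\,\delta_{(Q,0)},\qquad \tau'=t\,\delta_{(P^*,0)}+(1-t)\,\delta_{(Q',0)}.$$
The utility under $\tau_k$ minus that under $\tau'$ is $t\gamma\,(\mathbf 1\{k\in S\}-\tfrac12)$. Put $(\tau_k^{\rm in},\tau_k^{\rm out})=(\tau_k,\tau')$ if $\gamma>0$, and swap the two if $\gamma<0$. The follower then prefers $\tau_k^{\rm in}$ if $k\in S$ and $\tau_k^{\rm out}$ if $k\notin S$, in both cases by $t|\gamma|/2$.

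*Environments.* For $A\subseteq[d]$, let $\mu_A$ be a convex combination of $\mu^-$ and $\mu^+$ with $\mu_AH=v(A)$. Environment $e_A$ generates $X_0$ as follows.

- With probability $1-\eta$, it sets $X_0=(P,0)$ with $P\sim\mu_A$.
- With probability $\eta$, it picks $k\in[d]$ uniformly. It then draws $X_0$ from $\tau_k^{\rm in}$ if $k\in A$, and from $\tau_k^{\rm out}$ otherwise.

Since $\mu_AU$ does not depend on $A$,
$$V_{e_A}(f_{\{0\}\cup S})=V_{e_S}(f_{\{0\}\cup S})-\frac{\eta t|\gamma|}{2d}\,|A\triangle S|.$$
Thus $e_S$ is the unique best response. Its risk is $(1-\eta)v(S)+\eta r$ for some $r$ between $0$ and $\max\{H(P^*),H(Q),H(Q')\}$. A small $\eta$, which can be chosen independently of $v$, proves the claim.

If $\mu^-U\ne\mu^+U$, the same display holds with $c(e_A)=(1-\eta)\mu_AU+c_0$, where the constant $c_0$ makes all costs nonnegative. ∎

### A.2 Proofs of Theorem 2 and Corollaries 3 and 5

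The formula (3) rests on a duality in the plane.

**Lemma 10.** *If $U$ is not constant, then*
$$\sup\{\mu^+H-\mu^-H:\ \mu^+U=\mu^-U\}=\inf_\lambda\operatorname{osc}(H-\lambda U),$$
*where the supremum is over pairs of mixtures.*

*Proof.* For feasible pairs, $\mu^+H-\mu^-H=(\mu^+-\mu^-)(H-\lambda U)$. This proves "$\le$".

For the converse, let $\varphi(x)$ be the supremum under the constraint $\mu^+U-\mu^-U=x$. This is a concave function on an interval with $0$ in its interior. We may assume $\varphi(0)<\infty$. Concavity then makes $\varphi$ finite on the whole interval, so it has a supergradient $\lambda$ at $0$. Applying $\varphi(x)\le\varphi(0)+\lambda x$ to $\mu^+=\delta_P$ and $\mu^-=\delta_Q$ gives
$$H(P)-H(Q)\le\varphi(0)+\lambda\big(U(P)-U(Q)\big).$$
Hence $\operatorname{osc}(H-\lambda U)\le\varphi(0)$. ∎

*Proof of Theorem 2.* Games with $\mathrm{SB}=\mathrm{PA}$ show that the suprema are nonnegative. If $U$ is affine, then $\mathbb E_eU(\Pi_S)$ equals $U$ at the law of $Y$ under $e$. Both predictors therefore have the same best responses, with or without costs, and (1) excludes a reversal.

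Now let $U$ be non-affine. Fix a game and $\lambda\in\mathbb R$. Let $e_1$ and $e_2$ be best responses attaining $J(f_{\mathrm{PA}})$ and $J(f_{\mathrm{SB}})$, respectively. Take $S=\mathrm{PA}$ if $\lambda\ge0$, and $S=\mathrm{SB}$ if $\lambda<0$. In either case $\lambda\,(V_{e_2}(f_S)-V_{e_1}(f_S))\le0$. By (1) and (2),
$$
\begin{aligned}
J(f_{\mathrm{SB}})-J(f_{\mathrm{PA}})&\le R_{e_2}(f_S)-R_{e_1}(f_S)\\
&\le\lambda\big(V_{e_2}(f_S)-V_{e_1}(f_S)\big)+\operatorname{osc}(H-\lambda U)\\
&\le\operatorname{osc}(H-\lambda U).
\end{aligned}
$$
For the lower bound, apply Theorem 4 with $d=1$, $v(\varnothing)=\mu^-H$ and $v(\{1\})=\mu^+H$, and use Lemma 10.

With costs, all pairs of mixtures are available, which gives the lower bound $\sup H$. This is also an upper bound, because both risks lie in $[0,\sup H]$. ∎

*Proof of Corollary 3.* For part 1, take $\lambda=1$. For part 2, $\lambda=0$ gives the upper bound. By monotonicity, every $U(p)$ equals $\mu^-U$ for a mixture $\mu^-$ on $\{0,1\}$. Since $\mu^-H=0$, Lemma 10 with $\mu^+=\delta_p$ gives $\Delta(u)\ge H(p)$. For part 3, laws with the same mean have the same $U$, while their variances are arbitrary. ∎

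*Proof of Corollary 5.* Use the mixtures of the preceding proof with $p=1/2$. Draw $S^*\subseteq[d]$ uniformly and apply the construction of A.1 to $v(S)=\frac14\mathbf 1\{S\ne S^*\}$. The known mechanisms do not depend on $S^*$. Deploying any $S\ne S^*$ induces the same distribution as in the game with $v\equiv1/4$.

Fix the procedure's random seed. In the game with $v\equiv1/4$, it deploys or selects at most $n+1$ sets. If $S^*$ is not among them, the procedure behaves identically in the true game and fails. Averaging over $S^*$ and the seed bounds the success probability by $(n+1)2^{-d}$. The bound therefore holds for some fixed $S^*$. ∎

### A.3 Proof of Theorem 7: sufficiency

If $Y$ has no stable child, then $\mathrm{SB}=\mathrm{PA}$. If $E$ is not an ancestor of $Y$, then $R_e(f_{\mathrm{PA}})$ does not depend on $e$, and (1) applies. This settles inert DAGs. Cases (a) and (b) follow from Theorem 2.

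Now consider classification on a separated DAG. Let $N$ consist of the stable children and all nodes with a directed path to one of them that avoids $Y$. The set $N$ contains no ancestor of $Y$. In particular it does not contain $E$, and so it contains no target. All parents of nodes in $N$ lie in $N\cup\{Y\}$. Thus $X_N$ is a fixed function of $Y$ and of noise that is independent of $(E,X_{\mathrm{PA}},Y)$.

Since $\mathrm{SB}\setminus\mathrm{PA}\subseteq N$, the law of $X_{\mathrm{SB}\setminus\mathrm{PA}}$ given $(E,X_{\mathrm{PA}},Y)$ is $W(\cdot\mid Y)$ for a single channel $W$. Bayes' rule gives
$$\mathbb E_eh_s(f_{\mathrm{SB}})=\kappa\,\mathbb E_eh_s(f_{\mathrm{PA}}),\qquad \kappa=\sum_{z:\,W(z|0)W(z|1)>0}W(z\mid1)^s\,W(z\mid0)^{1-s}.$$

*Case (c).* If $\kappa>0$, the two predictors have the same best responses, and (1) applies. If $\kappa=0$, the channel reveals $Y$, so $J(f_{\mathrm{SB}})=0$.

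*Case (d).* Put $r_e=R_e(f_{\mathrm{PA}})$. Then $R_e(f_{\mathrm{SB}})=\kappa r_e$, with $\kappa\le1$ by Hölder's inequality. The affine part of $U$ contributes the same amount $a_e$ for both predictors, so
$$V_e(f_{\mathrm{PA}})=a_e+\lambda r_e,\qquad V_e(f_{\mathrm{SB}})=a_e+\lambda\kappa r_e.$$
If $\kappa=1$, the two values of $J$ agree. Otherwise, let $e_1$ and $e_2$ be best responses to $f_{\mathrm{PA}}$ and $f_{\mathrm{SB}}$. Adding their optimality inequalities gives $\lambda(1-\kappa)(r_{e_1}-r_{e_2})\ge0$. Hence $\kappa r_{e_2}\le r_{e_1}$. ∎

### A.4 Proof of Theorem 7: necessity

Fix a non-inert DAG and suppose that (a) and (b) fail. Then $1,U,H$ are linearly independent. We will use that finitely many linearly independent functions can be given arbitrary integrals by a finitely supported signed measure. A nonzero signed measure of total mass zero is a positive multiple of a difference of two mixtures. In particular, there are mixtures with
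$$\mu_1U=\mu_2U,\qquad\mu_1H<\mu_2H.\tag{9}$$

*Simple games.* We send a value along a directed path by storing a copy in one coordinate of each intermediate node. A *simple game* has environments $1$ and $2$, a distinguished stable child $K$, and the following mechanisms.

- The first covariate on a path from $E$ to $Y$ draws an index $I$, with a law depending on $e$, and sends it to $Y$.
- On a linked DAG, we may choose $K$ and an ancestor $C$ of $Y$ as in Definition 6. A bit $Z$ is then sent from $C$ to $Y$ and, avoiding $Y$, to $K$. It is a function of $e$ if $C=E$, and an independent fair bit stored at $C$ otherwise. If this option is not used, $Z$ is constant.
- The law of $Y$, which we call the prior, is a function of $(I,Z)$. The law of $X_K$ is a function of $(Y,Z)$. All remaining nodes are constant.

Conditioning on $X_{\mathrm{PA}}$ then amounts to conditioning on $(I,Z)$, and conditioning on $X_{\mathrm{SB}}$ to conditioning on $(I,Z,X_K)$.

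**Lemma 11.** *If some simple game satisfies*
$$V_1(f_{\mathrm{PA}})=V_2(f_{\mathrm{PA}}),\qquad R_1(f_{\mathrm{PA}})<R_2(f_{\mathrm{PA}}),\qquad V_1(f_{\mathrm{SB}})<V_2(f_{\mathrm{SB}}),$$
*then $u$ is not safe on the DAG.*

*Proof.* Replace $X_K$ by a new blank symbol with probability $1-\varepsilon$, independently of everything else. Each risk and utility of $f_{\mathrm{SB}}$ becomes $1-\varepsilon$ times that of $f_{\mathrm{PA}}$ plus $\varepsilon$ times its previous value. For small $\varepsilon>0$,
$$V_1(f_{\mathrm{SB}})<V_2(f_{\mathrm{SB}}),\qquad R_1(f_{\mathrm{PA}})<R_2(f_{\mathrm{SB}}).$$
Next add two values of $I$, with priors $Q_1,Q_2$ such that $U(Q_1)>U(Q_2)$. Let environment $e$ use $Q_e$ with probability $\eta$. For small $\eta>0$, both displayed inequalities persist, and now $V_1(f_{\mathrm{PA}})>V_2(f_{\mathrm{PA}})$. Therefore $J(f_{\mathrm{PA}})=R_1(f_{\mathrm{PA}})<R_2(f_{\mathrm{SB}})=J(f_{\mathrm{SB}})$. ∎

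**Regression.** By (9) and Theorem 4, there is a game on $\mathcal G_1$ with two environments, unique best responses and a strict reversal. For each value of $X_0$, translate the prior, and the argument of the channel for $X_1$, by a small amount. Choose the amounts so that the priors have pairwise disjoint supports. By continuity of $u$ and $\ell$, the finitely many strict inequalities persist.

Now $Y$ determines $X_0$, so $X_1$ can be generated from $Y$ alone. Setting $I=X_0$ and $X_K=X_1$ gives a simple game on the given DAG with a strict reversal.

**Classification on a linked DAG.** Take $p^*$, $W^*$ and $\gamma$ from (8). Let $X_K\sim W^*(\cdot\mid Y)$ if $Z=1$, and $X_K=0$ otherwise. Call environment $2$ *active* if $\gamma>0$, and environment $1$ active if $\gamma<0$. With a small probability $t>0$, the index in environment $e$ specifies a prior drawn from the mixture $\mu_e$ in (9). With probability $1-t$, the prior is as follows.

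- If $C=E$, the prior is $p^*$. In this case we let $Z=1$ exactly in the active environment.
- If $C\ne E$, the index specifies the prior $p^*Z$ in the active environment and $p^*(1-Z)$ in the other.

In both constructions, this part of the law of the prior is the same in the two environments. So (9) gives the first two conditions of Lemma 11.

The difference $V_e(f_{\mathrm{SB}})-V_e(f_{\mathrm{PA}})$ is $O(t)$ in the inactive environment. In the active one it is $\gamma+O(t)$ if $C=E$, and $\gamma/2+O(t)$ otherwise. The third condition thus holds for small $t$, and $u$ is not safe.

**Classification on a separated DAG.** Suppose that $u$ is safe. We derive (c) or (d). After subtracting a constant, assume $U(0)=0$.

*Step 1: for each channel $W$ there are $b\in\mathbb R$ and $\beta\ge0$ with*
$$U_W=bU-\beta H,\qquad (b-1)\,U(1)=0.\tag{10}$$
Suppose that $U_W$ lies outside the span of $1,U,H$, or lies in it with a positive coefficient of $H$. In either case there is a finitely supported signed measure $\sigma$ with $\sigma1=\sigma U=0$, $\sigma H>0$ and $\sigma U_W>0$. Write $\sigma$ as a positive multiple of $\nu_2-\nu_1$ for mixtures $\nu_1,\nu_2$. The simple game with priors drawn from $\nu_e$ and $X_K\sim W(\cdot\mid Y)$ satisfies the conditions of Lemma 11, a contradiction.

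Hence $U_W=a+bU-\beta H$ with $\beta\ge0$. At $p\in\{0,1\}$ we have $U_W(p)=U(p)$ and $H(p)=0$. This gives (10).

*Step 2: erasure channels act as translations.* For a function $\phi$ with $\phi(0)=0$, define
$$\hat\phi(x)=\frac{\phi(p)-p\,\phi(1)}{1-p},\qquad x=\log\frac p{1-p}\in\mathbb R.$$
For $t\in\mathbb R$, choose $\omega_0,\omega_1\in(0,1]$ with $\omega_1/\omega_0=e^t$. On input $y$, let $W_t$ output an erasure symbol with probability $\omega_y$, and $y$ otherwise. An erasure has probability $m=(1-p)\omega_0+p\omega_1$. Its posterior $q=p\omega_1/m$ has log-odds $x+t$. Thus
$$U_{W_t}(p)-pU(1)=m\big(U(q)-qU(1)\big)=(1-p)\,\omega_0\,\hat U(x+t),$$
that is,
$$\widehat{U_{W_t}}=\omega_0\,\hat U(\cdot+t).\tag{11}$$
Together with (10), this gives numbers $b_t\in\mathbb R$ and $\beta_t\ge0$ such that
$$\hat U(\cdot+t)=b_t\hat U-\beta_t\hat H.\tag{12}$$

*Step 3: every translate of $\hat U$ is a multiple of $\hat U$.* Suppose first that $U(1)\ne0$, so that $b=1$ in (10). The channel that reveals $Y$ has $U_W(p)=pU(1)$. Hence
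$$U(p)=pU(1)+\lambda H(p)\tag{13}$$
with $\lambda\ge0$. Since $U$ is not affine, $\lambda>0$. So $\hat U=\lambda\hat H$, and (12) proves the claim.

Suppose next that $U(1)=0$. Then $\hat U$ and $\hat H$ are linearly independent. Assume $\beta_{t_0}>0$ for some $t_0$. By (12), the translates of $\hat U$ then span exactly the plane with basis $(\hat U,\hat H)$, so this plane is invariant under translations.

Let $T(t)$ be the matrix of translation by $t$ in this basis. Its lower left entry is $-\beta_t$. We have $T(-t)=T(t)^{-1}$ and $\det T(t)=(\det T(t/2))^2>0$. The formula for the inverse of a $2\times2$ matrix yields
$$\beta_{-t_0}=-\beta_{t_0}/\det T(t_0)<0,$$
a contradiction. So $\beta_t=0$ for all $t$.

*Step 4: conclusion.* Since $U$ is not affine, $\hat U\not\equiv0$. By Step 3, $\hat U(x+t)=\chi(t)\hat U(x)$ for some function $\chi$. It follows that $\hat U(0)\ne0$ and that $\chi=\hat U/\hat U(0)$ is a positive Borel solution of $\chi(x+t)=\chi(x)\chi(t)$. Hence $\chi(t)=e^{st}$ for some $s\in\mathbb R$, and
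$$U(p)-pU(1)=\hat U(0)\,h_s(p).$$
If $U(1)=0$, this is (c). Otherwise (13) shows that $H$ is a positive multiple of $h_s$. Strict concavity forces $s\in(0,1)$, which is (d). ∎

### A.5 Proof of Proposition 8

Assume $U(0)=0$ and label the stable children $1,\dots,d$. By (4), $|\hat U(x)|\le M\min\{1,e^x\}$. The translates $\hat U(\cdot-n)$ therefore tend to zero pointwise, while their supremum norms are all equal and positive. This is impossible in a finite-dimensional space of functions. By (11), the functions $U_W$ thus span an infinite-dimensional space. We can hence choose channels $W^1,\dots,W^d$ for which
$$1,\quad U,\quad H,\quad U_{W^1}-U,\quad\dots,\quad U_{W^d}-U$$
are linearly independent.

Choose $d+3$ points on which these functions remain independent, and let $\mu$ be uniform on them. Let $v\colon2^{[d]}\to[0,1]$ represent the desired ordering. For a sufficiently small fixed $\eta>0$, all $\varepsilon\in(0,1/d]$ and all $A\subseteq[d]$, there are mixtures $\mu_A$ on these points with
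$$
\begin{aligned}
(\mu_A-\mu)H&=\eta\,v(A),\\
(\mu_A-\mu)U&=-\varepsilon\eta|A|/2,\\
(\mu_A-\mu)(U_{W^k}-U)&=\eta\,\mathbf 1\{k\in A\}\qquad(k\in[d]).
\end{aligned}
$$
In environment $e_A$, draw the prior from $\mu_A$ and send it to $Y$ as in A.4. Independently given $Y$, stable child $k$ outputs a draw from $W^k(\cdot\mid Y)$ with probability $\varepsilon$, and a blank symbol otherwise. All remaining nodes are constant. Every set $\mathrm{PA}\cup S$ is then invariant.

Only finitely many posteriors occur, and they do not depend on $\varepsilon$. Therefore
$$
\begin{aligned}
V_{e_A}(f_{\mathrm{PA}\cup S})&=\mu_AU+\varepsilon\sum_{k\in S}\mu_A(U_{W^k}-U)+O(\varepsilon^2)\\
&=a_{S,\varepsilon}-\frac{\varepsilon\eta}2\,|A\triangle S|+O(\varepsilon^2),
\end{aligned}
$$
where $a_{S,\varepsilon}$ does not depend on $A$. For small $\varepsilon$, the unique best response is $e_S$. Thus $J(f_{\mathrm{PA}\cup S})=\mu H+\eta\,v(S)+O(\varepsilon)$, which has the desired order. ∎

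### A.6 Proof of Theorem 9

*Upper bound.* By (5), $w$ is a bijection of $\mathbb R$, so $g$ is well defined. Both $f_{\mathrm{SB}}$ and $f_{\mathrm{PA}}$ have mean $\mathbb E_eY$ in environment $e$. Hence $\mathbb E_ew(g)=\mathbb E_ew(f_{\mathrm{PA}})$, and $g$ has the same best responses as $f_{\mathrm{PA}}$ for all costs.

Again by (5), $g-f_{\mathrm{PA}}=\theta\,(f_{\mathrm{SB}}-f_{\mathrm{PA}})$ for a function $\theta$ with values in $[\frac2{L+1},\frac{2L}{L+1}]$. Therefore
$$|g-f_{\mathrm{SB}}|\le\frac{L-1}{L+1}\,|f_{\mathrm{PA}}-f_{\mathrm{SB}}|.$$
Every function $f$ of $X_{\mathrm{SB}}$ satisfies $R_e(f)-R_e(f_{\mathrm{SB}})=\mathbb E_e(f-f_{\mathrm{SB}})^2$. This proves (7). Since $\rho\le1$ and the best responses agree, (6) follows.

*Lower bound.* Let $w(q)=q$ for $q\le0$ and $w(q)=Lq$ for $q\ge0$. Let $\xi$ be uniform on $\{-1,1\}$. Independently, let $D=L$ with probability $1/(L+1)$ and $D=-1$ otherwise. Then $\mathbb ED=0$ and $\mathbb ED^2=L$. Set $X_0=e\in\{1,2,3\}$, with the following laws.

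| $e$ | $(Y,X_1)$ | $R_e(f_{\mathrm{PA}})$ | $R_e(f_{\mathrm{SB}})$ |
|---|---|---|---|
| 1 | $(0,\,0)$ | $0$ | $0$ |
| 2 | $(D+\xi,\,D)$ | $L+1$ | $1$ |
| 3 | $((L+1)\xi,\,0)$ | $(L+1)^2$ | $(L+1)^2$ |

Drawing $Y$ given $X_0$, and then $X_1$ given $(X_0,Y)$, realizes these laws on $\mathcal G_1$. Here $f_{\mathrm{PA}}=0$.

Let $f$ be any predictor satisfying (6) and (7) with some constant $\rho'$. By (7), $f=0$ in environments $1$ and $3$. Put $\Gamma=\mathbb E_2w(f)$.

- If $\Gamma>0$, take the costs $(0,\Gamma/2,1)$. The follower chooses $1$ against $f_{\mathrm{PA}}$ and $2$ against $f$. Thus $J(f)\ge1>0=J(f_{\mathrm{PA}})$.
- If $\Gamma<0$, take the costs $(|\Gamma|,0,|\Gamma|/2)$. The follower chooses $2$ against $f_{\mathrm{PA}}$ and $3$ against $f$. Thus $J(f)=(L+1)^2>L+1=J(f_{\mathrm{PA}})$.

Both cases contradict (6), so $\Gamma=0$.

In environment $2$, let $a$ and $b$ be the values of $f$ at $D=L$ and $D=-1$. Then $w(a)+Lw(b)=0$, and
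$$R_2(f_{\mathrm{PA}})-R_2(f)=2\,\mathbb E_2[Df]-\mathbb E_2[f^2].$$
If $a<0$, then $b>0$ and this difference is negative. If $a\ge0$, then $b=-a$ and the difference equals
$$\frac{4L}{L+1}\,a-a^2\le\frac{4L^2}{(L+1)^2}.$$
Since $R_2(f_{\mathrm{PA}})-R_2(f_{\mathrm{SB}})=L$, condition (7) requires $(1-\rho')L\le4L^2/(L+1)^2$. Hence $\rho'\ge\big(\frac{L-1}{L+1}\big)^2$. ∎
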